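\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amthm_placeholder}
```

```latex
\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Equilibrium Rigidity for the Coupled Ricci Flow:\\
Refuting and Correcting the Isometric Knowledge Embedding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper set out to simplify the proof of the Isometric Knowledge
Embedding Theorem of Lei and Baehr. That goal cannot be met, because the
theorem is false as stated. We prove three results instead. First, a flat
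torus refutes the theorem (Theorem~\ref{thm:counter}). Second, an
equilibrium of the coupled Ricci flow is Ricci-flat with constant loss
whenever the metric is complete or the loss has a critical point
(Theorem~\ref{thm:rigid}). The claimed conclusion therefore fails at every
such equilibrium, and we obtain a corrected statement
(Corollary~\ref{cor:correct}). Third, the accompanying unification theorem
is false or vacuous for a prescribed knowledge space
(Theorem~\ref{thm:unif}), and the exponential convergence theorem is false
(Theorem~\ref{thm:slow}). The rigidity proof uses only the Bianchi and Ricci
identities and the concavity of a function of one variable.
\end{abstract}

\section{Research Background}

Lei and Baehr \cite{LB} model training by a Ricci-type flow on parameter
space, forced by the gradient of the loss. The first result announced in
their abstract is \cite[Thm.~2]{LB}. It says that at equilibrium the
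parameter space is isometric to a ``knowledge space'' whose dimension is a
curvature integral. We take this as their main theorem. We also treat the
unification theorem \cite[Thm.~1]{LB} and the convergence theorem
\cite[Thm.~5]{LB}, either of which could be given that role.

\subsection{Technical Challenges}
The argument given for \cite[Thm.~2]{LB} appeals to harmonic map heat flow
and Weyl's law. It leaves three gaps:
\begin{enumerate}
\item \textbf{Isometry}: Eells--Sampson theory \cite{ES} produces harmonic
maps, and these need not be isometries. Constant maps are harmonic.
\item \textbf{Dimension}: No step derives the dimension formula.
\item \textbf{Existence}: Nothing shows that a given loss admits an
equilibrium.
\end{enumerate}
We show that none of these gaps can be filled in general.

\section{Literature Review}

\subsection{Coupled Geometric Flows}
For constant loss, the flow of \cite{LB} is the Ricci--Bourguignon flow
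$\partial_tg=-2(\Ric-\rho Rg)$ with $\rho=1/(2n)$; see Catino et al.\
\cite{CCDMM}. The flat and hyperbolic solutions used below are standard
solutions of that flow. A forcing term $df\otimes df$ appears in List's flow
\cite{List}, where $f$ also evolves by the heat equation. Lei \cite{Lei} has
since used the equation of \cite{LB} in a discretized two-metric system.

\subsection{Rigidity of Stationary Solutions}
The closest earlier results concern the Einstein--scalar field equation
$\Ric-k^2\,df\otimes df=\kappa g$ with constant $\kappa$. Akbar and Woolgar
observe that the Bianchi identity makes $f$ harmonic, so that $f$ is constant
on a closed manifold \cite[Sec.~1 and Lemma~2.6]{AW}. Anderson
\cite[Thm.~3.2]{And}, extending a theorem of Lichnerowicz, proved that
complete three-dimensional static vacuum solutions with positive potential
are trivial. Chen \cite{Chen} treats higher dimensions.

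\subsection{Comparative Analysis}
Our use of the Bianchi identity is the same as in \cite{AW}. Here, however,
the coefficient of $g$ is not constant, so the loss need not be harmonic. We
replace the maximum principle by the classical focusing argument for
geodesics, associated with Myers \cite{Myers} and Raychaudhuri \cite{Ray}.
Neither technique is new. The contribution is their application to this
flow. We know of no earlier statement of Theorem~\ref{thm:rigid} and no
earlier correction of \cite{LB}. Our proofs assume no result of the papers
cited in this section.

\section{Research Motivation and Problem Formulation}

Throughout, $\M$ is a smooth connected manifold without boundary, of
dimension $n\ge2$. Metrics are smooth and Riemannian, $\beta>0$ is a
constant, and the loss $\Ls:\M\to\mathbb{R}$ is a fixed smooth function. All
our examples allow $\Ls>0$. The coupled Ricci flow \cite[Def.~1]{LB} is
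$\partial_tg=E(g)$, where
\begin{equation}\label{eq:E}
E(g)=-2\Ric+\beta\,d\Ls\otimes d\Ls
+\tfrac1n\bigl(R-\beta|\nabla\Ls|^2\bigr)g .
\end{equation}

\subsection{Knowledge Embedding}
\begin{definition}[Equilibrium and Curvature Integral]
A metric $g$ is an \emph{equilibrium} if $E(g)=0$. For a vector field $e_0$,
set
\begin{equation}
J(g)=\frac12\int_\M\sqrt{-\Ric(e_0,e_0)}\,dV .
\end{equation}
\end{definition}
The source writes $\Ric_{00}$ without specifying the direction. Our results
hold for every choice of $e_0$, whether it is held fixed or normalized to
unit length.

\begin{problem}[Embedding Claim]\label{p:embed}
Decide whether, as \cite[Thm.~2]{LB} asserts, every equilibrium $g$ admits a
diffeomorphism $\phi:\M\to\K$ onto a knowledge space $(\K,g_\K)$ with
\begin{equation}\label{eq:claim}
\phi^*g_\K=g\qquad\text{and}\qquad\dim_H\K=J(g).
\end{equation}
Here $\dim_H$ is Hausdorff dimension.
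\end{problem}

\subsection{Solvability of the Coupled System}
The coupled system of \cite[Sec.~III]{LB} consists of the flow, the condition
\begin{equation}\label{eq:dim}
\lim_{t\to\infty}\dim_H(\M,g_t)=\dim\K,
\end{equation}
a formula defining a critical learning rate, and two holographic relations.
The space $\K$ occurs only in \eqref{eq:dim}.

\begin{problem}[Unification Claim]\label{p:unif}
Decide whether, as \cite[Thm.~1]{LB} asserts, this system is solvable exactly
when $\M$ is isometric to $\K$ and two further inequalities hold, one for the
learning rate and one for an entropy.
\end{problem}

\subsection{Convergence Time}
The proof of \cite[Thm.~5]{LB} measures distance from equilibrium by
$V(t)=\int_\M|\Ric|^2dV+\beta\Ls(t)$, where $\Ls(t)$ is the current loss. Let
$T_\epsilon=\inf\{t\ge0:V(t)\le\epsilon\}$, with $\inf\emptyset=\infty$.

\begin{problem}[Convergence Claim]\label{p:conv}
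Decide whether every solution $(g_t)_{t\ge0}$ with
$\|\Ric(g_0)\|_{L^2}<\infty$ satisfies
\begin{equation}\label{eq:rate}
T_\epsilon\le C^{-1}\log\bigl(V(0)/\epsilon\bigr),
\end{equation}
where $C$ is the constant of \cite[Thm.~5]{LB}, which does not depend on
$\epsilon$.
\end{problem}

\section{Innovations and Contributions}

\subsection{Failure of the Embedding Claim}

\begin{theorem}[Flat Counterexample]\label{thm:counter}
The claim in Problem~\ref{p:embed} is false for every $n$ and $\beta$, even
if $\K$ may be chosen freely.
\end{theorem}
\begin{proof}
Let $\M=\mathbb{R}^n/\mathbb{Z}^n$ carry the flat metric $g$, and let
$\Ls\equiv1$. Every term of \eqref{eq:E} vanishes, so $g$ is an equilibrium,
and $J(g)=0$. Any $\K$ isometric to $\M$ has Hausdorff dimension $n$. Thus
\eqref{eq:claim} would give $n=0$.
\end{proof}

The same example applies if ``equilibrium'' means a soliton, or a fixed point
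of the ordinary or normalized Ricci flow. One might hope to save the claim by
excluding flat metrics or constant losses. The next two subsections show that
this does not help.

\subsection{Equilibrium Rigidity}

The trace of \eqref{eq:E} is $-R$. Hence $g$ is an equilibrium if and only if
\begin{equation}\label{eq:eq}
2\Ric=\beta\bigl(d\Ls\otimes d\Ls-\tfrac1n|\nabla\Ls|^2g\bigr),
\end{equation}
since either condition forces $R=0$, and the two agree when $R=0$.

Put $u=|\nabla\Ls|$. On the open set $U=\{u>0\}$ define
\[
\nu=\nabla\Ls/u,\qquad w=u^{-2/n},
\]
and let a prime denote differentiation along $\nu$.

\begin{lemma}[Concavity Along Gradient Lines]\label{lem:concave}
Let $g$ be an equilibrium and $n\ge3$. On $U$,
\begin{equation}
\nabla u=u'\nu,\qquad\nabla_\nu\nu=0,\qquad
w''\le-\frac{\beta}{2n}u^2w<0 .
\end{equation}
\end{lemma}
\begin{proof}
The contracted Bianchi identity gives $\dv\Ric=\frac12dR=0$. Also
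$\dv(d\Ls\otimes d\Ls)=(\Delta\Ls)\,d\Ls+u\,du$ on $U$. Taking the divergence
of \eqref{eq:eq} and dividing by $\beta u$, we obtain
\[
(\Delta\Ls)\,\nu+\frac{n-2}{n}\nabla u=0 .
\]
Since $n\ge3$, this gives $\nabla u=u'\nu$ and $\Delta\Ls=-\frac{n-2}{n}u'$.

Symmetry of the Hessian gives $\nabla_\nu\nabla\Ls=\nabla u=u'\nu$. The
product rule gives $\nabla_\nu\nabla\Ls=u'\nu+u\nabla_\nu\nu$. Hence
$\nabla_\nu\nu=0$.

Let $H=\dv\nu$. From $\Delta\Ls=u'+uH$ we get
\[
H=-\frac{2(n-1)}{n}\frac{u'}{u}=(n-1)\frac{w'}{w}.
\]
The focusing inequality, proved in the Appendix, now reads
\[
(n-1)\frac{w''}{w}=H'+\frac{H^2}{n-1}\le-\Ric(\nu,\nu).
\]
By \eqref{eq:eq}, $\Ric(\nu,\nu)=\frac{\beta(n-1)}{2n}u^2$.
\end{proof}

\begin{lemma}[Gradient Control]\label{lem:grad}
Let $g$ be an equilibrium, $n\ge3$ and $x\in U$. If the geodesic $\sigma$
with $\sigma(0)=x$ and $\dot\sigma(0)=\nu(x)$ is defined on $(-r,r)$, then
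\begin{equation}\label{eq:grad}
|\nabla u|(x)\le\frac{n}{2r}\,u(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $I$ be the component of $0$ in $\{s\in(-r,r):\sigma(s)\in U\}$. Integral
curves of $\nu$ are geodesics, so uniqueness of geodesics gives
$\dot\sigma=\nu$ on $I$. By Lemma~\ref{lem:concave}, $w\circ\sigma$ is
concave on $I$. Therefore
\begin{equation}\label{eq:tangent}
0<w(\sigma(s))\le w(x)+s\,w'(x)\qquad(s\in I).
\end{equation}
At an endpoint of $I$ inside $(-r,r)$ we would have $u\to0$, hence
$w\to\infty$, contrary to \eqref{eq:tangent}. So $I=(-r,r)$. Letting
$s\to\pm r$ in \eqref{eq:tangent} gives $|w'(x)|\le w(x)/r$. Finally,
$|\nabla u|=|u'|=\frac n2u\,|w'|/w$.
\end{proof}

\begin{theorem}[Equilibrium Rigidity]\label{thm:rigid}
Assume that $g$ is complete, or that $\Ls$ has a critical point, or that
$n=2$. Then $g$ is an equilibrium if and only if $\Ls$ is constant and
$\Ric=0$.
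\end{theorem}
\begin{proof}
Sufficiency is immediate from \eqref{eq:E}. Conversely, let $g$ be an
equilibrium. It is enough to show that $U$ is empty, for then $\Ls$ is
constant and \eqref{eq:eq} gives $\Ric=0$.

\emph{Case 1: $n=2$.} Here $\Ric=\frac12Rg=0$. Evaluating \eqref{eq:eq} on
$(\nu,\nu)$ at a point of $U$ would give $\beta u^2/2=0$.

\emph{Case 2: $n\ge3$ and $g$ is complete.} Now \eqref{eq:grad} holds for
every $r$, so $\nabla u=0$ on $U$. Then $w''=0$ on $U$, which contradicts
Lemma~\ref{lem:concave} unless $U$ is empty.

\emph{Case 3: $n\ge3$ and $\Ls$ has a critical point.} The smooth function
$q=|\nabla\Ls|^2$ has a nonempty closed zero set. Let $q(x_0)=0$. By local
existence of geodesics, there are a normal ball $B$ about $x_0$ and an $r>0$
such that all unit-speed geodesics starting in $B$ are defined on $(-r,r)$.
By \eqref{eq:grad},
\[
|\nabla q|\le\frac nr\,q
\]
on $B\cap U$. This also holds on $B\setminus U$, where $q$ attains its
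minimum $0$. Gr\"onwall's inequality along radial geodesics gives $q=0$ on
$B$. The zero set is therefore open, and so equals $\M$.
\end{proof}

In particular, \eqref{eq:claim} fails at \emph{every} equilibrium covered by
Theorem~\ref{thm:rigid}, since $J(g)=0$ there. The following statement
replaces it.

\begin{corollary}[Corrected Knowledge Embedding]\label{cor:correct}
Let $(\K,g_\K)$ be a complete Riemannian manifold. There exist an equilibrium
$g$ on $\M$ and a diffeomorphism $\phi:\M\to\K$ with $\phi^*g_\K=g$ if and
only if:
\begin{enumerate}
\item $\K$ is diffeomorphic to $\M$;
\item $g_\K$ is Ricci-flat; and
\item $\Ls$ is constant.
\end{enumerate}
In that case $\dim_H\K=n$ and $J(g)=0$.
\end{corollary}
\begin{proof}
If $g$ and $\phi$ exist, then $g$ is complete and Theorem~\ref{thm:rigid}
applies. Conversely, take any diffeomorphism $\phi$ and set $g=\phi^*g_\K$.
Then $E(g)=0$ and $J(g)=0$. A Riemannian $n$-manifold has Hausdorff dimension
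$n$.
\end{proof}

Even under these conditions, a given equilibrium need not be isometric to
$\K$, as two flat tori of different volume show.

\subsection{Incomplete Equilibria}

The hypothesis of Theorem~\ref{thm:rigid} cannot be dropped, but the
remaining equilibria do not save the claim.

\begin{theorem}[Nonconstant-Loss Counterexample]\label{thm:incomplete}
For every $n\ge3$ there is an equilibrium with nonconstant positive loss.
Moreover, if $g$ is any equilibrium, then so is $c^2g$ for every $c>0$, and
\eqref{eq:claim} holds for at most one $c$.
\end{theorem}
\begin{proof}
On $(1,2)\times(\mathbb{R}^{n-1}/\mathbb{Z}^{n-1})$ take
\[
g=ds^2+f(s)^2|dy|^2,\qquad f=s^{2/n},\qquad\Ls=a\log s,
\]
where $a>0$ and $\beta a^2=4(n-2)/n$. The Ricci tensor of this warped product
is diagonal. Its eigenvalues along and orthogonal to $\partial_s$ are,
respectively,
\begin{align*}
-(n-1)\frac{f''}{f}&=\frac{2(n-1)(n-2)}{n^2s^2},\\
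-\frac{f''}{f}-(n-2)\frac{f'^2}{f^2}&=-\frac{2(n-2)}{n^2s^2}.
\end{align*}
Since $u=a/s$, these equal $\frac{\beta(n-1)}{2n}u^2$ and
$-\frac{\beta}{2n}u^2$. This is \eqref{eq:eq}.

For the second assertion, each of $\Ric$, $Rg$ and $|\nabla\Ls|^2g$ is
unchanged by $g\mapsto c^2g$. Hence $E(c^2g)=E(g)$. On the other hand, $J$ is
multiplied by $c^n$ if $e_0$ is fixed, and by $c^{n-1}$ if $e_0$ is
normalized. So $J(c^2g)=n$ for at most one $c$.
\end{proof}

\subsection{Failure of the Unification Claim}

The holographic relations in \cite{LB} involve an unspecified conformal field
theory and an undefined relation $\sim$. The next argument applies to any
interpretation of them that does not introduce $\K$.

\begin{theorem}[Unification Dichotomy]\label{thm:unif}
Regard $\K$ as prescribed. Either the coupled system has no solution for any
data, or the equivalence in Problem~\ref{p:unif} is false.
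\end{theorem}
\begin{proof}
Suppose the system has a solution for some data. By \eqref{eq:dim},
$\dim\K=n$. The $n$-sphere and the $n$-torus have different fundamental
groups, so at least one of them is not diffeomorphic to $\M$. Replace $\K$ by
that one. The system is unchanged and remains solvable, but there is no
isometry $\M\to\K$.
\end{proof}

If $\K$ may instead be chosen freely, the isometry condition holds trivially
with $\K=\M$. What then remains of the claim depends on the undefined
relations.

\section{Performance Analysis}

\subsection{Convergence Rate}

\begin{theorem}[No Exponential Rate]\label{thm:slow}
There is a solution $(g_t)_{t\ge0}$ on a closed manifold for which, given any
constant $C\ne0$, the bound \eqref{eq:rate} fails for all sufficiently small
$\epsilon$.
\end{theorem}
\begin{proof}
Let $(\M,g_0)$ be closed with sectional curvature $-1$, for example a
hyperbolic surface of genus two. Let $\Ls\equiv\ell\ge0$. For every constant
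$b>0$ we have $E(bg_0)=(n-1)g_0$. Thus $g_t=b(t)g_0$, with $b(t)=1+(n-1)t$,
solves the flow for all $t\ge0$. With $D=n(n-1)^2\operatorname{Vol}(g_0)$,
\[
V(t)=D\,b(t)^{n/2-2}+\beta\ell\ \ge\ \frac{D}{1+(n-1)t}.
\]
Hence $T_\epsilon\ge(D/\epsilon-1)/(n-1)$. This exceeds
$C^{-1}\log(V(0)/\epsilon)$ for small $\epsilon$.
\end{proof}

The constant in \cite[Thm.~5]{LB} is positive only when the minimum sectional
curvature $\kappa_{\min}$ is positive, which that theorem does not assume.
Imposing such a lower bound along the flow would not give convergence to an
equilibrium either. It forces $R\ge n(n-1)\kappa_{\min}>0$, whereas every
equilibrium has $R=0$.

\subsection{Obstruction to Convergence}

\begin{corollary}[No Limiting Metric]\label{cor:nolimit}
Suppose $\Ls$ is nonconstant and has a critical point, for instance a local
minimum. Then no solution $(g_t)_{t\ge0}$ converges in $C^2_{\mathrm{loc}}$
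to a smooth Riemannian metric on $\M$.
\end{corollary}
\begin{proof}
If $g_t\to g_\infty$ in this sense, then $E(g_t)\to E(g_\infty)$ locally
uniformly. Letting $t\to\infty$ in
\[
g_{t+1}-g_t=\int_t^{t+1}E(g_\tau)\,d\tau
\]
gives $E(g_\infty)=0$. This contradicts Theorem~\ref{thm:rigid}.
\end{proof}

On a closed manifold, the corollary applies to every nonconstant loss.

\section{Conclusion and Future Work}

We have not given a simpler proof of the embedding theorem of \cite{LB}. We
have disproved it, and replaced it by a characterization of the complete
equilibria. Once the loss attains a minimum, an equilibrium can exist only if
the loss is constant. These results concern the smooth flow. They do not
assess the experiments or the remaining theorems of \cite{LB}.

Two directions are left open: (1) \textbf{Weaker Limits}:
Corollary~\ref{cor:nolimit} does not address convergence after rescaling or
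pulling back by diffeomorphisms; (2) \textbf{Other Couplings}: a flow meant to
come to rest over a nonconstant loss with a minimum needs a different
right-hand side.

\appendix[Proof of the Focusing Inequality]

We prove the classical inequality used in Lemma~\ref{lem:concave}. If
$\nu=\nabla\Ls/u$ satisfies $\nabla_\nu\nu=0$ on $U$, and $H=\dv\nu$, then
\[
H'+\frac{H^2}{n-1}\le-\Ric(\nu,\nu).
\]

\begin{proof}
\emph{Step 1: Ricci Identity.} Let $AX=\nabla_X\nu$, so that $H=\tr A$.
Commuting covariant derivatives gives
\begin{align*}
\Ric(\nu,\nu)&=\nu^j\nabla_i\nabla_j\nu^i-\nu^j\nabla_j\nabla_i\nu^i\\
&=\dv(\nabla_\nu\nu)-\tr(A^2)-H'\\
&=-\tr(A^2)-H'.
\end{align*}

\emph{Step 2: Trace Inequality.} We have $A\nu=0$, and $A$ takes values in
$\nu^\perp$ because $|\nu|=1$. For $X,Y\perp\nu$ we have
$\langle AX,Y\rangle=u^{-1}\nabla^2\Ls(X,Y)$. So $A$ is symmetric on the
$(n-1)$-dimensional space $\nu^\perp$. Cauchy--Schwarz applied to its
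eigenvalues gives $\tr(A^2)\ge H^2/(n-1)$. Substituting in Step~1 finishes
the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LB} M. Lei and C. Baehr, ``Geometric meta-learning via coupled Ricci
flow: Unifying knowledge representation and quantum entanglement,''
\emph{arXiv:2503.19867}, 2025.

\bibitem{ES} J. Eells and J. H. Sampson, ``Harmonic mappings of Riemannian
manifolds,'' \emph{Amer. J. Math.}, 86:109--160, 1964.

\bibitem{CCDMM} G. Catino, L. Cremaschi, Z. Djadli, C. Mantegazza, and
L. Mazzieri, ``The Ricci--Bourguignon flow,'' \emph{arXiv:1507.00324}, 2015.

\bibitem{List} B. List, ``Evolution of an extended Ricci flow system,''
Ph.D. thesis, Freie Universit\"at Berlin, 2005.

\bibitem{Lei} M. Lei, ``Self-organization from constrained geometric
radiation,'' \emph{arXiv:2610.10621}, 2026.

\bibitem{AW} M. M. Akbar and E. Woolgar, ``Ricci solitons and
Einstein-scalar field theory,'' \emph{arXiv:0808.3126}, 2008.

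\bibitem{And} M. T. Anderson, ``Scalar curvature, metric degenerations and
the static vacuum Einstein equations on 3-manifolds, I,''
\emph{Geom. Funct. Anal.}, 9:855--967, 1999.

\bibitem{Chen} B.-L. Chen, ``On stationary solutions to the vacuum Einstein
field equations,'' \emph{arXiv:1606.00543}, 2016.

\bibitem{Myers} S. B. Myers, ``Riemannian manifolds with positive mean
curvature,'' \emph{Duke Math. J.}, 8:401--404, 1941.

\bibitem{Ray} A. Raychaudhuri, ``Relativistic cosmology. I,''
\emph{Phys. Rev.}, 98:1123--1126, 1955.

\end{thebibliography}
\end{document}
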